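\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\FOM}{\mathsf{FO(M)}}
\newcommand{\DIV}{\mathsf{DIV}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\bh}{\mathbf h}

\title{Causal Transformers with Algebraic Attention\\ Cannot Divide, Even at Infinite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ms23} showed that log-precision transformers can be expressed in first-order logic with majority, $\FOM$, and expected many $\FOM$ sentences to be out of their reach. The general lower bounds known for multi-layer decoders count the bits exchanged between tokens, so they say nothing once activations are real numbers. We prove a lower bound that does not depend on precision. Consider a causally masked transformer with $d$ layers, arbitrary real weights and positional embeddings, exact real arithmetic, and averaging-hard or other piecewise-polynomial attention. Unless its size is $n^{\Omega(1/d^2)}$, it cannot predict the last bit of $\lfloor a/b\rfloor$ noticeably better than chance, for a random $n^2$-bit $a$ and $n$-bit $b$. This bit is definable in $\FOM$. The same proof covers softmax attention over floats, so causal log-precision transformers are strictly weaker than $\FOM$. To our knowledge, this is the first lower bound on an explicit language for infinite-precision averaging-hard transformers of any constant depth with unrestricted positional embeddings.
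\end{abstract}

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\centering
\smallskip
One $\FOM$ sentence decides whether $\lfloor a/b\rfloor$ is odd.\\
A small causal transformer with exact algebraic arithmetic does about as well as a coin.
\[
\underbrace{\texttt{0110}\cdots\texttt{10}}_{\text{dividend }a}\ \texttt{\#}\
\underbrace{\texttt{1}\cdots\cdots\cdots\ \boxed{\qquad z_{R-1}\qquad}\ \cdots\ \boxed{\quad z_2\quad}\ \boxed{z_1}\ \boxed{\tau}}_{\text{divisor }b}
\]
\smallskip
\end{minipage}}
\caption{The hard problem. The proof cuts the end of the divisor into segments and spends one segment on each round of attention after the first.}
\label{fig:main}
\end{figure}

\section{Introduction}

A logic that describes transformers puts a ceiling on what they can compute. It does not tell us whether they reach that ceiling. \emph{Can a transformer evaluate every sentence of the logic that describes it?} If not, is the obstacle its architecture, or only the precision of its arithmetic?

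\citet{ms23} proved that every log-precision transformer classifier is equivalent to a sentence of $\FOM$. They name integer division as one of the hardest problems in this logic, and they expect that many of its sentences have no transformer. For causally masked transformers, \citet{cpw} opened a route to such statements. They proved that a $d$-layer decoder needs $n^{2^{-4d}}$ bits per token to solve a $d$-step function composition task of length $n$.

However, their argument relies on each token receiving few bits. A real-valued transformer has no such bottleneck: one attention head can pack the whole input into a single coordinate (Section~\ref{sec:bottleneck}). This setting matters, because constructions in the theory of transformers are often stated for averaging-hard attention with exact arithmetic. \citet{kou} note that lower bounds for multi-layer infinite-precision transformers are open, even with masking.

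We prove such a bound for every attention rule that is piecewise polynomial in the score. This includes averaging-hard, ReLU, linear and polynomial attention, as well as softmax with a piecewise-polynomial implementation of $\exp$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
No causal transformer with constant depth, dimension $n^{o(1)}$, exact real arithmetic and piecewise-polynomial attention predicts the last bit of a random quotient with probability $1/2+n^{-o(1)}$. The same holds for softmax attention over $n^{o(1)}$-bit floats.
\end{theorem}

\paragraph{Lower bounds at infinite precision.}
Unique-hard attention is limited to $\mathsf{AC}^0$ at any precision \citep{haf}, but that argument fails once a head can average. \citet{koz} used VC dimension to prove lower bounds for one layer of exact softmax attention. \citet{kou} obtain multi-layer bounds for recurrent and linear-attention models. For general real-valued transformers, \citet{dooley} bound the VC dimension, and some computable language is known to be inexpressible \citep{computable}. Counting parameters is not enough for our purpose: an $N$-token prefix has only $O(N)$ bits, while it exposes $\Omega(N)$ real numbers to later tokens.

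Our proof combines two existing ideas. From \citet{cpw} we take the plan of growing a product set of suffixes, one segment per round, so that many suffixes ask the prefix the same next question. From VC theory we take sign-pattern counting \citep{warren,gj,bmm}. Real-valued queries need never coincide, so we ask only that they fall in the same \emph{piece} of the prefix's attention function. The new step is to show that this can be arranged cheaply while keeping the number of real parameters small. The resulting exponent, $\Omega(1/d^2)$, also improves on the $2^{-O(d)}$ of \citeauthor{cpw} at finite precision.

\paragraph{Tightness of the logical bound.}
Our result confirms the expectation of \citet{ms23} for causal transformers, with the problem that they singled out. It does not settle two related cases: transformers without a mask, and softmax with the exact exponential function at unbounded precision.

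\paragraph{Contributions.} We prove the following.
\begin{enumerate}
\item Causal transformers over the reals with piecewise-polynomial attention cannot divide, even on average (Theorem~\ref{thm:main}). At polylogarithmic size they need $\Omega(\sqrt{\log n/\log\log n})$ layers (Corollary~\ref{cor:depth}).
\item Causal log-precision transformers recognize a proper subset of $\FOM$ (Corollary~\ref{cor:strict}).
\end{enumerate}

\section{Preliminaries: Transformers and $\FOM$}

Logarithms are in base $2$, and $[k]=\{1,\dots,k\}$. We use the convention $1/0=0$.

\subsection{Transformers}

Our lower bounds hold one input length at a time. All weights and embeddings may therefore depend on the input length $N$ in an arbitrary way.

\begin{definition}\label{def:exact}
An \emph{exact transformer} with $d$ layers, model dimension $m$ and feedforward width $w_{\mathrm{ff}}$ computes over $\R$ as follows.
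\begin{enumerate}
\item \underline{Embeddings:} Position $i$ starts with an arbitrary vector $\phi(x_i,i)\in\R^m$.
\item \underline{Self attention:} Each layer has at most $m$ heads. A head forms queries, keys and values of dimension at most $m$ by affine maps. With $s_{ij}=\mathbf q_i^\top\mathbf k_j$ and $\mu_i=\max_{j\le i}s_{ij}$, it returns
\[
\frac1{Z_i}\sum_{j\le i}\psi(s_{ij}-\mu_i)\,\mathbf v_j,
\qquad Z_i=\sum_{j\le i}\psi(s_{ij}-\mu_i).
\]
Here $\R$ is partitioned into at most $P$ intervals, possibly single points, and $\psi$ is a polynomial of degree at most $\delta$ on each. A head may also replace $\mu_i$ by $0$ or $Z_i$ by $1$.
\item \underline{Activation block:} The head outputs are projected and added to the residual stream. A residual ReLU feedforward sublayer follows.
\item \underline{Classifier head:} The input is accepted iff an affine function of the last position's final vector is positive.
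\end{enumerate}
A layer norm may be placed before or after any sublayer. We allow any map $\mathbf y\mapsto\mathbf y/\sqrt{\|\mathbf y\|^2+\epsilon}$ with $\epsilon\ge0$, composed with affine maps on both sides. The \emph{size} of the transformer is
$m+\binom{m+\delta+1}{\delta}+\log P+\log w_{\mathrm{ff}}$.
\end{definition}

Averaging-hard attention is the case where $\psi$ is the indicator of $\{0\}$, so that $\delta=0$ and $P=3$. For fixed $\delta$, the size is polynomial in $m$, $\log P$ and $\log w_{\mathrm{ff}}$. It does not depend on the magnitude or bit length of any number.

\begin{definition}\label{def:float}
A \emph{$p$-precision transformer} is the model of \citet{ms23} with a causal mask. Its vectors consist of $m$ floats of $p$ bits each, and it has at most $m$ heads per layer. A head returns $\sum_{j\le i}(s(\bh_i,\bh_j)/Z_i)\cdot v(\bh_j)$, where $Z_i=\sum_{j\le i}s(\bh_i,\bh_j)$. Each summand is a float computed from $\bh_i$, $\bh_j$ and, for the output, $Z_i$. Each sum over positions is formed exactly and then rounded to a float by a monotone map. We allow the embedding, similarity, value, activation and output functions to be arbitrary, so softmax is included. The \emph{size} is $m+p$.
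\end{definition}

\subsection{Division in First-Order Logic with Majority}

$\FOM$ is first-order logic over string positions, with order, the bit predicate and majority quantifiers. It defines exactly the languages in log-time-uniform $\mathsf{TC}^0$ \citep{bis}. Let
\[
\DIV=\{\,a\texttt{\#}b : b\neq0\text{ and }\lfloor a/b\rfloor\text{ is odd}\,\},
\]
where $a$ and $b$ are written in binary, most significant bit first, with leading zeros allowed. Integer division is in log-time-uniform $\mathsf{TC}^0$ \citep{hab}, so an $\FOM$ sentence defines $\DIV$.

\begin{definition}
A \emph{random instance} of order $n$ is a string $a\texttt{\#}b\sigma$. Here $a$ is a uniform string of $n^2$ bits, $b$ is an independent uniform $n$-bit string beginning with $1$, and $\sigma$ is a fixed string, such as an equals sign followed by padding. A beginning-of-sequence token may be prepended. We write $N$ for the total length, and set $F=+1$ if $\lfloor a/b\rfloor$ is odd and $F=-1$ otherwise.
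\end{definition}

\section{Exact Transformers Have No Information Bottleneck}\label{sec:bottleneck}

The following observation shows why a proof cannot count the bits that a token receives.

\begin{proposition}\label{prop:upper}
One layer of uniform attention in constant dimension can place the integers $a$ and $b$ in two coordinates at the last position. With feedforward width $2^{n^2+1}$, the same layer computes $F$.
\end{proposition}

\begin{proof}
Embed each bit of $a$ as $N$ times its place value times the bit, and do the same for $b$ in a second coordinate. Averaging over all positions gives $a$ and $b$. On integers, $\mathrm{ReLU}(a-jb+1)-\mathrm{ReLU}(a-jb)$ is the indicator of $a\ge jb$. The alternating sum of these indicators over $1\le j\le2^{n^2}$ is the parity of $\lfloor a/b\rfloor$.
\end{proof}

So after one layer, the last token already holds the entire input. The difficulty lies in extracting one bit from it. Proposition~\ref{prop:upper} also shows that size $O(n^2)$ suffices, so a lower bound on size can be at most polynomial.

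\section{Main Result: Causal Transformers Cannot Divide}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\mathcal T$ be an exact or $p$-precision transformer with $d$ layers. Let $\beta\ge2$ be an integer that bounds its size, $d$, $|\sigma|$ and $\log N$. If $n\ge\beta^{Cd^2}$, then on a random instance of order $n$,
\[
\Pr[\mathcal T\text{ outputs }F]\le\frac12+\frac1\beta .
\]
\end{theorem}

Here we identify acceptance with $+1$ and rejection with $-1$. We are free to choose $\beta$ larger than the size. For constant $d$ and subpolynomial size and padding, taking $\beta=\lfloor n^{1/(Cd^2)}\rfloor$ bounds the advantage over chance by $n^{-\Omega(1/d^2)}$. Solving the inequality for $d$ instead gives a bound on depth.

\begin{corollary}\label{cor:depth}
A family of exact or $p$-precision transformers of polylogarithmic size that computes $F$ with probability at least $0.51$ has $\Omega(\sqrt{\log n/\log\log n})$ layers, even with polylogarithmic padding.
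\end{corollary}

\begin{proof}
We may assume $d\le\log n$. Take $\beta=(\log n)^{O(1)}$ with $\beta>100$. Theorem~\ref{thm:main} forces $\log n<Cd^2\log\beta$.
\end{proof}

The upper bound of \citet{ms23} also holds with a causal mask. Since $\DIV$ is in $\FOM$, we obtain a strict containment.

\begin{corollary}\label{cor:strict}
The languages of causal log-precision transformers form a proper subset of $\FOM$. Moreover, $\DIV\in\FOM$ is not recognized by any family of exact transformers with constant depth, subpolynomial size and subpolynomial padding.
\end{corollary}

\citet{ms25} showed that causal averaging-hard transformers recognize all of $\FOM$ when given polynomial padding. By Corollary~\ref{cor:strict}, exact real arithmetic cannot replace that padding.

\section{Preliminaries for Proving Theorem~\ref{thm:main}}

\subsection{Real Circuits}

A \emph{circuit} is a directed acyclic graph whose gates carry real numbers. Besides inputs, it has four kinds of gates.
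\begin{enumerate}
\item An \emph{affine} gate computes a fixed real affine combination of any number of arguments. Constants are affine gates with no arguments.
\item A \emph{product} gate multiplies two arguments.
\item A \emph{radical} gate computes $1/y$ or $\sqrt y$. It returns $0$ where this is undefined.
\item A \emph{selection} gate returns one of its arguments. The choice is an arbitrary fixed function of the signs, in $\{-,0,+\}$, of all its arguments.
\end{enumerate}
Size is the number of gates, and depth is the length of the longest path. ReLU, a maximum of many numbers, and a step function each take one level of affine gates followed by a selection gate. The \emph{sign vector} of a circuit on an input lists the signs of all its gates.

\subsection{Causal Networks}

We put both kinds of transformer in one normal form. A function $\gamma(\bh,\bh')$ is \emph{bi-affine} if it is affine in each argument when the other is fixed. A \emph{kernel} is given by a finite list of bi-affine functions. It returns the value of one of them, chosen as a function of the signs of all of them.

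\begin{definition}\label{def:network}
A \emph{causal network} with $R$ rounds and \emph{complexity} $\beta$ keeps a state in $\R^w$ at each position, where $w\le\beta$. The initial state $\bh_i^0$ is an arbitrary function of $(x_i,i)$. Round $r$ computes
\[
\mathbf g_i[c]=\bigoplus_{j\le i}\kappa_{r,c}(\bh_i^{r-1},\bh_j^{r-1})\quad(c\in[w]),
\qquad
\bh_i^r=f_r(\bh_i^{r-1},\mathbf g_i).
\]
For each $r$ and $c$, the operation $\bigoplus$ is a sum or a maximum, and $\kappa_{r,c}$ is a kernel with at most $2^\beta$ bi-affine functions. Each $f_r$ is a circuit of size at most $2^\beta$ and depth at most $\beta$, with at most $\beta$ radical gates. The output is $+1$ if $\bh_N^R[1]>0$ and $-1$ otherwise.
\end{definition}

The states on a prefix $U$ depend only on $U$. The \emph{table} of $U$ in round $r$ is the map $T_U^r:\R^w\to\R^w$ that gives the prefix's contribution to a later position with state $\bh$:
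\[
T_U^r(\bh)[c]=\bigoplus_{j\le|U|}\kappa_{r,c}(\bh,\bh_j^{r-1}).
\]

\subsection{Entropy}

For a random $L$-bit string $V$, its \emph{deficiency} is $\dfc(V)=L-H(V)\ge0$. We ignore symbols that the input format fixes. We use the Donsker--Varadhan inequality: if $V'$ is a uniform $L$-bit string, then every real function $\Phi$ satisfies
\begin{equation}\label{eq:dv}
\E\,\Phi(V)\le(\ln2)\dfc(V)+\ln\E\,e^{\Phi(V')}.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}

We will run the network on a large family of instances that share their dividend. The true answers on this family look like independent coin flips. In contrast, the network's answers will be the signs of a fixed circuit with few real inputs, and so will have few possible patterns. First, we pass to the normal form.

\begin{lemma}[Proof in Appendix~\ref{app:normal}]\label{lem:normal}
An exact or $p$-precision transformer with $d$ layers and size at most $\beta$, where $\beta\ge2$, is simulated by a causal network with $2d$ rounds and complexity $\beta^{O(1)}$.
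\end{lemma}

Next, a circuit with few inputs has few sign vectors, and a table is affine on each cell of a hyperplane arrangement.

\begin{lemma}[Proof in Appendix~\ref{app:count}]\label{lem:count}
Consider a circuit with $D\ge1$ inputs, size $S$ and depth $\Delta$, in which each gate depends on at most $s$ radical gates, counting itself. It has at most $2^{\Gamma_0D}$ sign vectors, where
$\Gamma_0=(\Delta+1)\bigl(\log S+(\Delta+4)(s+1)+5\bigr)$.
\end{lemma}

\begin{lemma}[Proof in Appendix~\ref{app:table}]\label{lem:table}
For a network of complexity $\beta$, a round $r$ and a nonempty prefix $U$ with $|U|\le2^\beta$, there is a list $\mathcal A_U^r$ of $2^{O(\beta)}$ affine functions on $\R^w$ such that $T_U^r$ agrees with an affine map on each set where their signs are constant.
\end{lemma}

Finally, we need two facts about probability. The second is the only property of division that we use.

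\begin{lemma}[Proof in Appendix~\ref{app:repeat}]\label{lem:repeat}
Let $z$ be a random $L$-bit string with $H(z\mid Y)\ge L-E$. Given $Y$, draw $z^1,\dots,z^k$ independently from the conditional law of $z$. For each $c$, the probability that $z^c$ equals another sample is at most $2(E+1)/L+k2^{-L/2}$.
\end{lemma}

\begin{lemma}[Proof in Appendix~\ref{app:crt}]\label{lem:crt}
Let $b_1,\dots,b_K\in[2^{n-1},2^n)$ be distinct integers that agree outside their last $\nu$ bits, and suppose $n\ge(\nu+2)K$. If $a$ is uniform in $[0,2^{n^2})$, the parities of $\lfloor a/b_1\rfloor,\dots,\lfloor a/b_K\rfloor$ take any given pattern with probability at most $4\cdot2^{-K}$.
\end{lemma}

By Lemma~\ref{lem:normal}, Theorem~\ref{thm:main} follows from the next statement, applied with $R=2d$ and a fixed power of $\beta$.

\begin{theorem}\label{thm:network}
There is an absolute constant $C_0$ with the following property. Consider a causal network with $R$ rounds and integer complexity $\beta\ge2$, and suppose $R,|\sigma|,\log N\le\beta$. If $n\ge\beta^{C_0R^2}$, the network outputs $F$ on a random instance with probability at most $1/2+1/\beta$.
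\end{theorem}

\subsection{Boxes of Instances}\label{sec:boxes}

\paragraph{Parameters.}
Every circuit to which we apply Lemma~\ref{lem:count} will satisfy
\begin{equation}\label{eq:circuit}
\log S=O(\beta),\qquad\Delta\le\beta(\beta+5)+1,\qquad s\le2\beta^3,
\end{equation}
with an absolute constant in the $O(\cdot)$. Hence there is an absolute integer $c_0$ for which $\Gamma=\beta^{c_0}$ is at least $\Gamma_0$ for all these circuits. Set
\[
A=4\beta^2,\qquad M=8\Gamma\beta^3A,\qquad k=\text{the least power of $2$ that is at least }A^2M^R,
\]
\[
n_\ell=Ak^{\ell-1}M^\ell\quad(1\le\ell<R),\qquad\nu=\log k+\sum_{\ell=1}^{R-1}n_\ell .
\]
Then $k\le M^{R+3}$, $n_\ell\le k^\ell$ and $\nu\le k^R$. Also $M\le\beta^{c_0+10}$. Taking $C_0=9(c_0+10)$ gives
\begin{equation}\label{eq:room}
(\nu+2)k^R\le2k^{2R}\le M^{9R^2}\le n .
\end{equation}

\paragraph{Segments.}
As in Figure~\ref{fig:main}, write an instance as $U_{R-1}\,z_{R-1}\cdots z_1\,\tau$. The \emph{tail} $\tau$ consists of the last $\log k$ bits of $b$ followed by $\sigma$. It has $q=\log k+|\sigma|\le2\beta$ positions and $k$ possible values $\tau_1,\dots,\tau_k$. The segment $z_\ell$ has $n_\ell$ bits. Let $U_\ell$ be everything before $z_\ell$, and let $U_0$ be everything before the tail. Thus $U_{\ell-1}=U_\ell z_\ell$.

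\begin{definition}
A \emph{box of stage $\ell$} is a tuple $B=(U_\ell,Z_\ell,\dots,Z_1)$, where $Z_j=(z_j^1,\dots,z_j^k)$ lists $k$ values for segment $j$. For each $\omega=(c_\ell,\dots,c_0)$ in $\Omega_\ell=[k]^{\ell+1}$, it contains the instance
\[
X_\omega=U_\ell\,z_\ell^{c_\ell}\cdots z_1^{c_1}\,\tau_{c_0}.
\]
\end{definition}

\paragraph{One round as a circuit.}
Suppose we are given the states at the tail, the states between a prefix $U$ and the tail, and the value of the table of $U$ at each tail state. Then Definition~\ref{def:network} computes the next tail states by a circuit. Kernels take three levels, sums and maxima take at most two, and $f_r$ takes at most $\beta$. This \emph{round circuit} has depth at most $\beta+5$, size $2^{O(\beta)}$, and at most $q\beta$ radical gates. The same bounds hold if, in place of each table value, we are given the $w(w+1)$ coefficients of an affine map that produces it from the tail state.

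Call a circuit \emph{$\ell$-regular} if it is a union of subcircuits indexed by $\Omega_\ell$ that share only input gates, each made of $\ell+1$ successive round circuits. We have $|\Omega_\ell|\le n\le2^\beta$ for $\ell<R$. So an $\ell$-regular circuit with at most $n$ inputs satisfies~\eqref{eq:circuit}. It still does so after we attach $2^{O(\beta)}$ affine gates to its outputs.

\subsection{Growing a Box}

The next proposition is the core of the proof. A box of stage $\ell$ has $k^{\ell+1}$ instances, and the proposition describes the tail states of all of them at a cost of only $k^\ell M^{\ell+1}$.

\begin{proposition}\label{prop:box}
For each $0\le\ell<R$, there are a random box $B_\ell$ of stage $\ell$ and a fixed $\ell$-regular circuit $\mathcal C_\ell$ with $D_\ell$ inputs such that:
\begin{enumerate}
\item If $\omega\in\Omega_\ell$ is uniform and independent of $B_\ell$, then $X_\omega$ is distributed as a random instance.
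\item For $1\le j\le\ell$ and $c\in[k]$, the value $z_j^c$ occurs more than once in $Z_j$ with probability at most $5/A$.
\item For every box in the support of $B_\ell$, some $\theta\in\R^{D_\ell}$ makes $\mathcal C_\ell$ output the tail states after round $\ell+1$ of all the instances $X_\omega$.
\item $\dfc(B_\ell)+\Gamma D_\ell\le k^\ell M^{\ell+1}$.
\end{enumerate}
\end{proposition}

Item 4 implies $D_\ell\le k^{\ell+1}\le n$, so Lemma~\ref{lem:count} applies to $\mathcal C_\ell$ with the constant $\Gamma$.

\begin{proof}
We use induction on $\ell$.

\underline{Base case.}
Let $B_0=U_0$ be uniform, so its deficiency is $0$. Each tail position holds one of at most two symbols. Hence at most $2q$ initial states occur in the tail, and they are constants. The inputs of $\mathcal C_0$ are the values of $T_{U_0}^1$ at these states. One round circuit for each tail gives item 3. We have $\Gamma D_0\le2\Gamma qw\le M$, and items 1 and 2 are immediate.

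\underline{Inductive case.}
Write $B_{\ell-1}=(U_\ell,z,Z_{\ell-1},\dots,Z_1)$, where $z$ is the content of segment $\ell$. Let $V$ denote $B_{\ell-1}$ with $z$ removed.

\emph{Step 1: label the box by the pieces that it visits.}
For $\omega\in\Omega_{\ell-1}$ and a tail position $t$, let $\bh_{\omega,t}$ be the state at $t$ after round $\ell$ on $X_\omega$. Let $\lambda$ list the signs of every function in $\mathcal A_{U_\ell}^{\ell+1}$ at every $\bh_{\omega,t}$. This label is a function of $(V,z)$.

Fix $U_\ell$, so that these affine functions are fixed. The states $\bh_{\omega,t}$ are outputs of $\mathcal C_{\ell-1}$. Thus $\lambda$ is part of a sign vector of $\mathcal C_{\ell-1}$ extended by one level of affine gates. By Lemma~\ref{lem:count}, it takes at most $2^{\Gamma D_{\ell-1}}$ values. Therefore
\begin{equation}\label{eq:label}
H(\lambda\mid V)\le H(\lambda\mid U_\ell)\le\Gamma D_{\ell-1}.
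\end{equation}

\emph{Step 2: resample the segment without changing the label.}
Given $(V,\lambda)$, draw $z_\ell^1,\dots,z_\ell^k$ independently from the conditional law of $z$. Let $Z_\ell$ be their list and $B_\ell=(V,Z_\ell)$. Each pair $(V,z_\ell^c)$ has the law of $B_{\ell-1}$, and all $k$ pairs have the same label $\lambda$. This gives item 1, and item 2 for $j<\ell$.

Let $E=n_\ell-H(z\mid V,\lambda)$. The chain rule gives $\dfc(B_{\ell-1})=\dfc(V)+n_\ell-H(z\mid V)$. By~\eqref{eq:label} and the inductive hypothesis,
\begin{equation}\label{eq:E}
\dfc(V)+E\le\dfc(B_{\ell-1})+\Gamma D_{\ell-1}\le k^{\ell-1}M^\ell=n_\ell/A .
\end{equation}
Also $n_\ell/2\ge2\beta^2M\ge(R+4)\log M\ge\log(kA)$. Lemma~\ref{lem:repeat} now bounds the probability of a repeat by $4/A+1/A$, which is item 2 for $j=\ell$.

Conditional independence gives $H(Z_\ell\mid V)\ge H(Z_\ell\mid V,\lambda)=k(n_\ell-E)$. Together with~\eqref{eq:E}, this yields
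\begin{equation}\label{eq:def}
\dfc(B_\ell)\le\dfc(V)+kE\le k^\ell M^\ell .
\end{equation}

\emph{Step 3: describe one more round.}
The circuit $\mathcal C_\ell$ starts with $k$ copies of $\mathcal C_{\ell-1}$. It has three groups of inputs.
\begin{enumerate}
\item[(a)] Each copy has its own $D_{\ell-1}$ inputs. Since $(V,z_\ell^c)$ is in the support of $B_{\ell-1}$, we can set them so that copy $c$ outputs the tail states after round $\ell$ for all instances $(c,\omega)$ with $\omega\in\Omega_{\ell-1}$.
\item[(b)] For each $\omega\in\Omega_{\ell-1}$ and tail position $t$, there are $w(w+1)$ inputs for an affine map. The $k$ states at position $t$ in the instances $(1,\omega),\dots,(k,\omega)$ give the same signs to $\mathcal A_{U_\ell}^{\ell+1}$, because their boxes have the same label. By Lemma~\ref{lem:table}, a \emph{single} affine map agrees with $T_{U_\ell}^{\ell+1}$ at all $k$ of them. We supply its coefficients.
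\item[(c)] The states after round $\ell$ in segments $\ell,\dots,1$ are supplied as inputs. By causality, the states in segment $j$ depend on the index of the instance only through $(c_\ell,\dots,c_j)$. So this segment needs $k^{\ell-j+1}n_jw$ inputs.
\end{enumerate}
For each $(c,\omega)\in\Omega_\ell$, attach a round circuit with prefix $U_\ell$ that reads these quantities. The result is $\ell$-regular and satisfies item 3. Its wiring does not depend on the box.

Since $k^{\ell-j+1}n_j=Ak^\ell M^j$ and $M\ge2$, the number of inputs satisfies
\[
D_\ell\le kD_{\ell-1}+k^\ell qw(w+1)+2wAk^\ell M^\ell .
\]
Combining this with~\eqref{eq:def} and $\Gamma D_{\ell-1}\le k^{\ell-1}M^\ell$, we get
\[
\dfc(B_\ell)+\Gamma D_\ell\le k^\ell M^\ell\bigl(2+4\Gamma\beta^3+2\Gamma\beta A\bigr)\le k^\ell M^{\ell+1}.
\]
This is item 4.
\end{proof}

The saving occurs in group (b). The prefix receives $k^{\ell+1}q$ queries, which may all be different real vectors, but $k^\ell q$ affine maps answer all of them exactly.

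\subsection{From Boxes to the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Take $B=B_{R-1}$, $D=D_{R-1}$ and $\Omega=\Omega_{R-1}$ from Proposition~\ref{prop:box}, and let $K=|\Omega|=k^R$. Item 4 and the choice of $k$ give
\begin{equation}\label{eq:budget}
\dfc(B)+\Gamma D\le k^{R-1}M^R\le K/A^2 .
\end{equation}
Let $O_\omega$ be the network's output on $X_\omega$, and let $F_\omega$ be the true answer. By item 3 and Lemma~\ref{lem:count}, the vector $(O_\omega)_{\omega\in\Omega}$ always lies in a fixed set $\Pi\subseteq\{\pm1\}^\Omega$ with $|\Pi|\le2^{\Gamma D}$.

Call $\omega$ \emph{good} if $z_j^{c_j}$ occurs exactly once in $Z_j$ for every $j$. Distinct good indices give distinct divisors. By item 2, each $\omega$ fails to be good with probability at most $5R/A$. Define a function on boxes by
\[
\Phi=\max_{\pi\in\Pi}\ \sum_{\omega\text{ good}}\pi_\omega F_\omega .
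\]
By item 1, the correlation $\rho$ between the network's output and $F$ on a random instance satisfies
\begin{equation}\label{eq:corr}
\rho=\frac1K\,\E\sum_{\omega\in\Omega}O_\omega F_\omega\le\frac{5R}A+\frac{\E\,\Phi(B)}K .
\end{equation}

Now let $B'$ be a uniformly random box of stage $R-1$, and condition on everything in it except the dividend. The dividend remains uniform. The good divisors are distinct and agree outside their last $\nu$ bits. By~\eqref{eq:room} and Lemma~\ref{lem:crt}, each pattern of their answers is at most $4$ times as likely as it would be for independent fair signs. Bounding the maximum over $\Pi$ by a sum gives
\[
\E\,e^{\Phi(B')/A}\le4\,|\Pi|\cosh(1/A)^K\le4\cdot2^{\Gamma D}e^{K/(2A^2)} .
\]
We apply~\eqref{eq:dv} to $\Phi/A$, and use~\eqref{eq:budget} and $K/A^2\ge2$:
\[
\frac{\E\,\Phi(B)}A\le\dfc(B)+\Gamma D+2+\frac K{2A^2}\le\frac{3K}{A^2}.
\]
Thus~\eqref{eq:corr} gives $\rho\le(5R+3)/A\le2/\beta$. The success probability is $(1+\rho)/2\le1/2+1/\beta$.
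\end{proof}

The proof uses no property of the states at the dividend's positions, except that they are determined by the dividend. The bound therefore still holds if the dividend is first processed by a bidirectional encoder of unlimited depth.

\section{Conclusion}

We showed that the last bit of a quotient, which one $\FOM$ sentence defines, cannot be predicted by small causal transformers of constant depth. The result holds over the real numbers for piecewise-polynomial attention, and over floats for softmax. For causal transformers the $\FOM$ upper bound is therefore not tight, and exact arithmetic does not close the gap.

Two cases remain open. The first is softmax with the exact exponential function and unbounded precision. Its table is not piecewise affine in a small number of features, so Lemma~\ref{lem:table} does not apply. The second is the unmasked model, where a prefix's states depend on the suffix. There, \citet{cpw} show that polynomial size lower bounds at every constant depth would imply new circuit lower bounds. It would also be interesting to know whether multiplication is hard for causal transformers when the position of the requested digit comes last. Its digits lack the independence that Lemma~\ref{lem:crt} provides for division.

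\begin{thebibliography}{99}

\bibitem[arXiv:2612.19070(2026)]{computable}
Computable functions not realized by transformers without CoT. Preprint, arXiv:2612.19070, 2026.

\bibitem[Barrington et al.(1990)]{bis}
D.~A.~M. Barrington, N.~Immerman, and H.~Straubing. On uniformity within $\mathsf{NC}^1$. \emph{Journal of Computer and System Sciences}, 41(3):274--306, 1990.

\bibitem[Bartlett et al.(1998)]{bmm}
P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10(8):2159--2173, 1998.

\bibitem[Chen et al.(2024)]{cpw}
L.~Chen, B.~Peng, and H.~Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

\bibitem[Dooley et al.(2026)]{dooley}
G.~Dooley, A.~Yang, Y.~J. Zhu, D.~Chiang, P.~Cholak, and A.~Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.

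\bibitem[Goldberg and Jerrum(1995)]{gj}
P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.

\bibitem[Hao et al.(2022)]{haf}
Y.~Hao, D.~Angluin, and R.~Frank. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. \emph{Transactions of the ACL}, 10:800--810, 2022.

\bibitem[Hesse et al.(2002)]{hab}
W.~Hesse, E.~Allender, and D.~A.~M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{Journal of Computer and System Sciences}, 65(4):695--716, 2002.

\bibitem[Kozachinskiy(2024)]{koz}
A.~Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195, 2024.

\bibitem[Kozachinskiy et al.(2026)]{kou}
A.~Kozachinskiy, V.~Opazo, and F.~Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.

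\bibitem[Merrill and Sabharwal(2023)]{ms23}
W.~Merrill and A.~Sabharwal. A logic for expressing log-precision transformers. In \emph{NeurIPS}, 2023.

\bibitem[Merrill and Sabharwal(2025)]{ms25}
W.~Merrill and A.~Sabharwal. Exact expressive power of transformers with padding. In \emph{NeurIPS}, 2025. arXiv:2505.18948.

\bibitem[Warren(1968)]{warren}
H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 133:167--178, 1968.

\end{thebibliography}

\appendix

\section{Omitted Proofs}

\subsection{Transformers Are Causal Networks}\label{app:normal}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
\emph{Exact transformers.}
Before each layer, the state holds the residual stream and each head's query, key and value. For the first layer these are part of the initial state.

The first round of the layer computes $\mu_i$ for each head, as a maximum of the bi-affine function $\mathbf q_i^\top\mathbf k_j$. Its circuit $f_r$ then stores two families of features for each head. The first consists of all monomials of degree at most $\delta$ in $(\mathbf q_i,\mu_i)$. The second consists of all monomials of degree at most $\delta$ in $\mathbf k_i$, each multiplied by $1$ or by a coordinate of $\mathbf v_i$. This takes depth $O(\delta+1)$ and $O\bigl(m^2\binom{m+\delta+1}{\delta}\bigr)$ coordinates in total.

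Let $\psi_0$ be a polynomial piece of $\psi$. Then $\psi_0(s_{ij}-\mu_i)$ and $\psi_0(s_{ij}-\mu_i)\mathbf v_j[c]$ are bi-affine in the extended states. The piece that applies is determined by the signs of the bi-affine functions $s_{ij}-\mu_i-y$, where $y$ ranges over the breakpoints of $\psi$. So $\psi(s_{ij}-\mu_i)$ and $\psi(s_{ij}-\mu_i)\mathbf v_j[c]$ are kernels with $O(P)$ bi-affine functions. The second round sums them.

The circuit of the second round divides by the normalizers and applies the activation block. It then forms the next layer's queries, keys and values, or the classifier's score. It has constant depth, size $O(m^2+w_{\mathrm{ff}})$ and $O(m)$ radical gates. The complexity is therefore polynomial in the transformer's size.

\emph{$p$-precision transformers.}
We identify floats with their real values. If the coordinates of $\bh$ and $\bh'$ are floats, they are determined by the signs of $\bh[c]-y$ and $\bh'[c]-y$, as $c$ ranges over coordinates and $y$ over floats. Adding the constant functions $y$ to this list shows that any float-valued function of two such states is a kernel with at most $(2w+1)2^p$ bi-affine functions. In the same way, any map between float vectors is a circuit of constant depth and size $O(w2^p)$. A monotone rounding map has fewer than $2^p$ breakpoints, so it is also such a circuit.

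The first round of a layer sums the similarities of each head, rounds the sums, and stores the normalizers $Z_i$. The second sums the terms of each head's output, rounds the sums, and applies the activation function. In the last layer it also applies the output function. The width is $w=O(m)$ and the complexity is $O(m+p)$.
\end{proof}

\subsection{Circuits with Few Inputs Have Few Sign Vectors}\label{app:count}

We use the bound of \citet{warren}, in the form that allows zero signs \citep{gj}. For $J,\eta\ge1$, any $J$ real polynomials of degree at most $\eta$ in $D$ variables take at most $(8e\eta J)^D$ sign vectors in $\{-,0,+\}^J$. We apply it level by level, as in \citet{bmm}, after eliminating radicals.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The level of a gate is the length of the longest path ending there. Fix the signs of all gates at levels below $t$, and call the set of inputs $\theta$ with these signs a \emph{cell}. We bound the number of ways in which the gates at level $t$ can split a cell.

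On the cell, each selection gate at level at most $t$ returns a fixed argument. Each radical gate at level at most $t$ is always $0$, always the reciprocal of a nonzero number, or always the square root of a positive number. Replace those of the first kind by $0$.

Fix a gate at level $t$. Let $y_1,\dots,y_{s'}$, with $s'\le s$, be the values of the remaining radical gates on which it depends, in topological order. On the cell, the gate equals a fixed polynomial of degree at most $2^\Delta$ in $\theta,y_1,\dots,y_{s'}$. The argument of $y_i$ is a fixed polynomial $Q_i$ of degree at most $2^\Delta$ in $\theta,y_1,\dots,y_{i-1}$.

Let $G$ be a polynomial of degree at most $\eta$ in $\theta,y_1,\dots,y_i$, where $\eta\ge1$. We claim that, on the cell, its sign is determined by the signs of at most three polynomials of degree at most $2^{\Delta+2}\eta$ that do not involve $y_i$.
\begin{itemize}
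\item If $y_i=1/Q_i$, write $G=\sum_{j\le\eta}G_jy_i^j$. It has the same sign as $Q_i^{2\eta}G=\sum_jG_jQ_i^{2\eta-j}$.
\item If $y_i=\sqrt{Q_i}$, replace $y_i^2$ by $Q_i$ to write $G=G_0+G_1y_i$. Its sign is determined by the signs of $G_0$, $G_1$ and $G_0^2-G_1^2Q_i$.
\end{itemize}
Apply this for $i=s',\dots,1$. The sign of the gate is then determined by the signs of at most $3^s$ polynomials in $\theta$, each of degree at most $2^{(\Delta+2)(s+1)}$.

There are at most $S$ gates at level $t$. So the cell splits into at most
\[
\bigl(8e\cdot2^{(\Delta+2)(s+1)}\cdot3^sS\bigr)^D\le2^{D(\log S+(\Delta+4)(s+1)+5)}
\]
parts. Multiplying over the $\Delta+1$ levels proves the lemma.
\end{proof}

\subsection{Tables Are Piecewise Affine}\label{app:table}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Let $\mathcal A_U^r$ contain the function $\bh\mapsto\gamma(\bh,\bh_j^{r-1})$ for every $j\le|U|$ and every bi-affine function $\gamma$ of every kernel $\kappa_{r,c}$. Add all their pairwise differences. There are $2^{O(\beta)}$ such functions.

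Fix their signs. Then each $\kappa_{r,c}(\cdot,\bh_j^{r-1})$ equals one fixed function from the list. A sum of these is affine. A maximum of these is attained at a fixed $j$, because the signs of the differences are fixed, so it is affine too.
\end{proof}

\subsection{Resampled Segments Rarely Repeat}\label{app:repeat}

\begin{proof}[Proof of Lemma~\ref{lem:repeat}]
Given $Y$, call a value \emph{heavy} if its conditional probability exceeds $2^{-L/2}$. There are at most $2^{L/2}$ heavy values. Let $\alpha$ be the overall probability that $z$ is heavy. Conditioning on whether $z$ is heavy gives
\[
L-E\le H(z\mid Y)\le1+\alpha L/2+(1-\alpha)L ,
\]
so $\alpha\le2(E+1)/L$. If $z^c$ is not heavy, each other sample equals it with probability at most $2^{-L/2}$. A union bound finishes the proof.
\end{proof}

\subsection{Quotient Bits Are Almost Independent}\label{app:crt}

\begin{proof}[Proof of Lemma~\ref{lem:crt}]
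The case $K=0$ is trivial, so let $K\ge1$. The quotient $\lfloor a/b_i\rfloor$ is even iff $a\bmod2b_i$ lies in $[0,b_i)$. Let $L_0=1$ and $L_i=\operatorname{lcm}(2b_1,\dots,2b_i)$, and put $g_i=\gcd(2b_i,L_{i-1})$. For $j\ne i$ we have $\gcd(b_i,b_j)\le|b_i-b_j|<2^\nu$. Hence
\[
g_i\le\prod_{j<i}\gcd(2b_i,2b_j)\le2^{(\nu+1)(K-1)} .
\]
Since $b_i\ge2^{n-1}$ and $n\ge(\nu+2)K$, it follows that $g_i/b_i\le2^{-K}$.

First suppose that $a$ is uniform modulo $L_K$. The residue $a\bmod L_{i-1}$ determines the first $i-1$ parities. Given this residue, the Chinese remainder theorem shows that $a\bmod2b_i$ is uniform on one residue class modulo $g_i$. That class has $2b_i/g_i$ elements in $[0,2b_i)$, and at most $b_i/g_i+1$ in either half. So each value of the $i$-th parity has conditional probability at most $(1+2^{-K})/2$. Each pattern therefore has probability at most $2^{-K}(1+2^{-K})^K\le2\cdot2^{-K}$.

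Finally, $K\le n/2$, so $L_K\le2^{(n+1)K}\le2^{n^2}$. A uniform $a\in[0,2^{n^2})$ thus takes each residue modulo $L_K$ with probability at most $2/L_K$. This costs one more factor of $2$.
\end{proof}

\end{document}
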